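# The Cost of One-Way Information in Collision-Free Tracking Under Exponentially Unbounded FDI Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack-resilient containment controllers often have two layers: an observer produces a reference for each follower, and a safety layer tracks it without collisions. In the design of Wang, Rajabinezhad, Panagou and Zuo, safety information flows only from higher to lower indices. This letter determines what such a pattern costs under exponentially unbounded false data injection (EU-FDI) attacks of unknown growth rate. We consider $N\ge2$ linear followers in $\mathbb R^n$, $n\ge2$, that start with a known margin above the safe distance $d_s$, and any information digraph with $L$ strongly connected components. Controllers are deterministic, read the observer only through its references, and keep their inputs exponentially bounded. An attack-independent ultimate bound on the tracking error exists if and only if all followers are fully actuated and, when $n=2$, any two are joined by a directed path in at least one direction. The best bound is then $d_s(N^{1/n}+L^{1/(n-1)})$, up to factors depending only on $n$. A fixed ranking thus costs one dimension, and for $n\ge3$ it gives the same order of error as having no links at all.

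## I. Introduction

Teams of aerial and ground vehicles must follow their commands and stay apart even when the commands are corrupted. The safety-aware and attack-resilient framework of [1] addresses this for heterogeneous multi-agent systems. An observer layer (OL) supplies follower $i$ with a reference $\zeta_i$. The control input layer tracks $\zeta_i$, and control barrier function (CBF) programs correct the inputs in backward order: follower $N$ is never corrected, and follower $i$ yields to all $j>i$. The analysis splits the containment error into an observer error and the tracking error $\varepsilon_i=x_i-\zeta_i$.

The backward order looks like a computational convenience. However, the safety layer cannot tell an injected motion from a legitimate one, and EU-FDI attacks can make some references arbitrarily faster than others. This raises a question. *How small a tracking error can any safety layer guarantee against all EU-FDI attacks, and how does it depend on who knows about whom?*

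Two lines of work are closest. The first studies particular coordination schemes. It includes prioritized planning [2], [3], multi-robot CBF filters [4], and recent work on priority-ordered filters [5] and exact pointwise feasibility tests [6]. The second gives bounds that hold for all schemes, such as the transfer times of [7] and the constant-stretch schedules of [8]. These concern vehicles with a common speed limit. To our knowledge, neither line determines the optimal tracking error as a function of the information digraph.

The main contributions, for the controller class defined in Section II, are as follows.

- **A cross-section bound.** An open-loop attack can bring one follower from each strongly connected component arbitrarily close to one hyperplane at the same instant. The error must therefore accommodate $L$ followers in dimension $n-1$. This holds even for discontinuous controllers with unlimited memory.
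- **A planar obstruction.** In $\mathbb R^2$, if neither of two followers can receive information from the other, no finite bound is possible.
- **A matching controller.** For fully actuated followers and every remaining digraph, a hybrid controller attains the optimal order. After start-up, it amplifies reference speeds by a factor independent of $N$.

Several ingredients have precedents. The exponent $1/(n-1)$, slicing by a hyperplane, and routing through disjoint tubes appear in the static graph embeddings of Kolmogorov and Barzdin [9], [10]. Stalling agents one after another resembles covering arguments in asynchronous computing [11]. Our inner loop is a funnel controller [12], and hysteresis for passing an obstacle is used in [13].

## II. Preliminaries and Problem Formulation

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is the all-ones vector. A signal $f$ is *exponentially bounded* if $\|f(t)\|\le Ce^{\mu t}$ almost everywhere (a.e.) for some $C,\mu$. Let $\rho_k(m)$ be the smallest radius of a closed ball in $\mathbb R^k$ that contains $m$ points at mutual distances at least $1$. Comparing volumes gives

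$$\rho_k(m)\ge (m^{1/k}-1)/2. \tag{1}$$

Consider $N\ge2$ followers with states in $\mathbb R^n$, $n\ge2$, and leaders indexed by $r$:

$$\dot x_i=A_ix_i+B_i(u_i+\gamma_i^a),\qquad \dot x_r=Sx_r. \tag{2}$$

The OL is that of [1]:

$$\begin{gathered}\dot\zeta_i=S\zeta_i+e^{\vartheta_i}\xi_i+\gamma_i^{ol},\qquad \dot\vartheta_i=q_i\|\xi_i\|^2,\\ \xi_i=\sum_{j\ne i} a_{ij}(\zeta_j-\zeta_i)+\sum_r g_{ir}(x_r-\zeta_i),\end{gathered} \tag{3}$$

where $q_i>0$ and $a_{ij},g_{ir}\ge0$. The signals $\gamma^a_i$ and $\gamma_i^{ol}$ are the attacks. We use none of the stability results of [1].

**Assumption 1.** In the digraph with weights $a_{ij},g_{ir}$, every follower is reachable from a leader. The matrix $e^{St}$ is bounded for $t\ge0$.

**Assumption 2.** The attacks are measurable, and $\|\gamma_i^a(t)\|,\|\gamma_i^{ol}(t)\|\le e^{\kappa t}$ for some unknown $\kappa>0$.

**Assumption 3.** For a known $\eta\in(0,d_s/2]$, we have $\|x_i(0)-x_j(0)\|\ge d_s+2\eta$ whenever $i\neq j$.

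**Definition 1 (Safety digraph).** The safety digraph $\mathscr H$ has an edge $j\to i$ if the control input layer of follower $i$ senses, or receives messages from, follower $j$. The upstream set $\mathcal U_i$ consists of $i$ and all followers with a directed path to $i$. The strongly connected components $\mathcal C_1,\dots,\mathcal C_L$ are numbered so that $\mathcal U_i\subseteq\mathcal C_1\cup\dots\cup\mathcal C_l$ for $i\in\mathcal C_l$. We call $\mathscr H$ *unilateral* if $i\in\mathcal U_j$ or $j\in\mathcal U_i$ for all $i,j$.

The backward scheme of [1] has $\mathcal U_i=\{i,\dots,N\}$. It is unilateral, with $L=N$.

**Definition 2 (Controller).** An $\mathscr H$-controller is a deterministic rule that computes $u_i(t)$ from $t$ and the histories of $(x_j,\zeta_j)$, $j\in\mathcal U_i$. For each $i$, the closed loop of the followers in $\mathcal U_i$ must have a unique locally absolutely continuous solution on $[0,\infty)$.

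The rule may depend on $\mathscr H$ and on the models, and information is relayed without delay. As in [1], the OL is read only through the references $\zeta_j$.

**Definition 3 (Safe tracking problem).** A controller *certifies* $E<\infty$ if the following hold for all attacks and initial states satisfying Assumptions 2 and 3:

1. $\|x_i(t)-x_j(t)\|\ge d_s$ for all $i\ne j$ and $t\ge0$;
2. every $u_i$ is exponentially bounded, with constants that may depend on the attack and the initial states;
3. $\limsup_{t\to\infty}\|x_i(t)-\zeta_i(t)\|\le E$ for all $i$.

Let $E^*$ be the infimum of the bounds certified by $\mathscr H$-controllers, with $\inf\emptyset=\infty$.

The first lemma describes the references that an attacker can produce.

**Lemma 1.** Let Assumption 1 hold.

(a) Under Assumption 2, (3) has a global solution, and $\|\dot\zeta_i(t)\|\le Ce^{3\lambda t}$ a.e. for some $C$, where $\lambda=\kappa+\|S\|+1$.

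(b) Let $z_1,\dots,z_N$ be bounded and locally Lipschitz, have exponentially bounded derivatives, and agree on $[0,1]$ with the attack-free solution of (3). Then some attack satisfying Assumption 2 gives $\zeta_i=z_i$ for all $i$.

***Proof:*** (a) Set $\Phi_{ij}=-a_{ij}$ for $i\ne j$, and $\Phi_{ii}=\sum_{j\neq i}a_{ij}+\sum_rg_{ir}$. By Assumption 1, $\Phi=D(I-Q)$, where $D$ is positive diagonal and $Q$ is substochastic with spectral radius below one. Hence $\Phi^{-1}$ is entrywise nonnegative, and $p^\top=\mathbf 1^\top\Phi^{-1}$ is positive. With $k_i=e^{\vartheta_i}$,

$$\dot\xi_i=S\xi_i-\sum_j\Phi_{ij}(k_j\xi_j+\gamma_j^{ol}).$$

The off-diagonal entries of $\Phi$ are nonpositive, so a.e.

$$\tfrac{d}{dt}\|\xi_i\|\le\|S\|\|\xi_i\|-\sum_j\Phi_{ij}k_j\|\xi_j\|+Ce^{\kappa t}.$$

Therefore $V=\sum_ip_i\|\xi_i\|$ satisfies

$$\dot V\le\|S\|V-\sum_jk_j\|\xi_j\|+C'e^{\kappa t}.$$

Grönwall's inequality gives $V=O(e^{\lambda t})$. Integrating then gives $\int_0^tk_j\|\xi_j\|=O(e^{\lambda t})$. Since $\dot k_j=q_j\|\xi_j\|\cdot k_j\|\xi_j\|$, we get $k_j=O(e^{2\lambda t})$. As $\Phi$ is invertible and the leaders are bounded, $\zeta_i=O(e^{\lambda t})$. These bounds exclude finite escape, and (3) gives the claim.

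(b) Compute $\xi_i$ and $\vartheta_i$ from (3) with $z$ in place of $\zeta$. Then $\xi_i$ is bounded, so $\vartheta_i$ grows at most linearly. Put $\gamma_i^{ol}=\dot z_i-Sz_i-e^{\vartheta_i}\xi_i$. Up to a null set, this signal vanishes on $[0,1]$ and is bounded by some $Ce^{\mu t}$ with $C\ge1$ and $\mu>0$. Thus Assumption 2 holds with $\kappa=\mu+\ln C$, and uniqueness gives $\zeta=z$. ∎

## III. Main Result on Optimal Safe Tracking

We first design a controller and then show that no controller improves on its order.

### A. Controller design

In this subsection, every $B_i$ has rank $n$, and $\mathscr H$ is unilateral if $n=2$. Choose the unit of length so that $2d_s=1$, and set

$$\nu=\big\lceil\max\{N^{1/n},L^{1/(n-1)}\}\big\rceil,\quad c=10(n+1),\quad s=3nc,\quad P=(\nu+1)s.$$

Split each component into as few *convoys* of at most $\nu$ followers as possible. There are at most $L+N/\nu\le2\nu^{n-1}$ convoys. Each will receive a periodic track. Members of one convoy are kept apart by a shared clock, and different convoys by the geometry of their tracks.

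**Tracks.** Work on the torus $\mathbb T=\mathbb R^n/P\mathbb Z^n$, and let $m=P/c=3n(\nu+1)$. A *hub* is a vector $h\in(\mathbb Z/m\mathbb Z)^n$ whose coordinates sum to zero. There are $m^{n-1}\ge2\nu^{n-1}$ hubs, so each convoy can have its own. Put $o_a=ch+10a\mathbf 1$ for $a=1,\dots,n$. The track of $h$ has the following pieces:

- *lane $a$*, the circle $o_a+\mathbb Re_a$, for $a=1,\dots,n$;
- the *connector*, the segment from $o_1$ to $o_n$, which contains every $o_a$ and has length $\delta=10(n-1)\sqrt n$;
- *spur $k$*, the segment from $o_1+kse_1$ to the *bay* $o_1+kse_1-2e_2$, for $k=1,\dots,\nu$.

Each member of the convoy owns one bay.

**Rounds.** Let $W_1$ be the closed walk once around lane 1. For $a\ge2$, let $W_a$ go once around lane 1, along the connector to $o_a$, once around lane $a$, and back along the connector to $o_1$. Lanes are traversed in the positive direction. Lifted to $\mathbb R^n$, the walk $W_a$ has displacement $Pf_a$, where $f_1=e_1$ and $f_a=e_1+e_a$ for $a\ge2$.

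In a *round* of type $\pm f_a$, any subset of the convoy may move, while the others stay in their bays. The movers simultaneously go up their spurs, traverse $W_a$ once in the direction given by the sign, and go down their spurs. They move at unit speed in clock time. This takes at most $2P+2\delta+4\le3P$ clock units.

A *cycle* consists of $n$ rounds of each type $\pm f_1$ and one round of each type $\pm f_a$, $a\ge2$, in a fixed order. It is padded by waiting to last $12nP$ clock units. Every $\sigma\in\{-1,0,1\}^n$ can be written as

$$\sigma=\Big(\sigma_1-\sum_{a\ge2}\sigma_a\Big)f_1+\sum_{a\ge2}\sigma_af_a.$$

Hence in one cycle each follower can realize any displacement $P\sigma$, whatever the others choose. Let $\hat y_i\in\mathbb R^n$ be the resulting *virtual position*.

**Lemma 2.** Let the convoys run cycles on arbitrary, possibly different, clocks. If $n\ge3$, all virtual positions stay at least $2$ apart. If $n=2$ and $\|\hat y_i-\hat y_j\|<1$ with $i\ne j$, then every third virtual position is at least $8$ from both.

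***Proof:*** Distances in $\mathbb R^n$ are at least those in $\mathbb T$, so we work in $\mathbb T$.

*One convoy.* Different spurs are at least $s$ apart. A bay is at distance $2$ from lane 1. By its first coordinate, it is at least $s-10n\ge10$ from the connector and the other lanes.

Two movers on $W_a$ are separated by an arc whose length lies in $[s,P-s]$. For $a=1$, their distance is at least $s$. For $a\ge2$, the arc contains no whole lane, so it meets at most one traversal of the connector. Its displacement is thus $\alpha e_1+\beta e_a+w$, where

$$\|w\|\le\delta,\qquad \alpha,\beta\in[0,P-s],\qquad\alpha+\beta\ge s-\delta.$$

The larger of $\alpha,\beta$ is at least $(s-\delta)/2$ from $P\mathbb Z$. So the movers are at least $(s-3\delta)/2\ge10$ apart.

Members of one convoy are therefore always at least $2$ apart, and at least $10$ apart when they are on the same lane.

*Different convoys.* Call coordinate $a$ *free* on lane $a$, and coordinate 1 free on a spur. The connector has no free coordinate. On any piece of track $h$, a non-free coordinate $k$ lies in $ch_k+[8,10n]$. For different values of $h_k$, these intervals are at least $18$ apart.

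Distinct hubs differ in at least two coordinates. So two pieces of different tracks are at least $18$ apart if they have the same free coordinate or if one is a connector. Two cases remain.

- A spur and a lane $a\ge2$ have first coordinates $10$ and $10a$ modulo $c$. They are at least $10$ apart.
- If $n\ge3$, lanes $a\ne a'$ have a common non-free coordinate, with values $10a$ and $10a'$ modulo $c$. They are at least $10$ apart.

This proves the claim for $n\ge3$.

For $n=2$, pieces of different tracks are closer than $10$ only if they are perpendicular lanes. So $\|\hat y_i-\hat y_j\|<1$ puts $i$ and $j$ on two such lanes, each within $1$ of their crossing point $q$. Every other piece of any track is at least $10$ from one of these two lanes, hence from $q$. A third follower using one of the two lanes belongs to the convoy of $i$ or $j$, and is at least $10$ from that follower. In all cases it is at least $9$ from $q$, and at least $8$ from both $i$ and $j$. ∎

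Planar crossings are resolved by hysteresis.

**Lemma 3.** There is a causal map that sends each locally Lipschitz planar path $z$, with initial norm at least $1$, to a locally Lipschitz path $\Psi[z]$ such that

- $\Psi[z](t)=z(t)$ whenever $\|z(t)\|\ge1$;
- $\|\Psi[z](t)\|=1$ whenever $\|z(t)\|\le1$;
- $\|\frac d{dt}\Psi[z]\|\le11\|\dot z\|$ a.e.

***Proof:*** Use two modes. In *follow* mode, set

$$\Psi=\operatorname{Rot}\big(2\phi\max\{0,1-M\}\big)\,\frac{z}{\min\{1,\|z\|\}}.$$

Here $\operatorname{Rot}$ is rotation by the given angle, $M$ is the maximum of $\|z\|$ since the mode was entered, and $\phi\in(-\pi,\pi]$ is fixed on entry. In *hold* mode, $\Psi$ is constant.

Start in follow mode with $\phi=0$. Switch to hold when $\|z\|$ falls to $1/4$. Switch back when $\|z\|$ rises to $1/2$. At that instant the rotation angle equals $\phi$, so $\phi$ can be chosen to keep $\Psi$ continuous. Switches do not accumulate, because $z$ travels at least $1/4$ between them.

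If $\|z\|\ge1$, the mode is follow and $M\ge1$, so $\Psi=z$. If $\|z\|\le1$, then $\Psi$ is a unit vector in either mode. In follow mode, $\|z\|\ge1/4$, so the normalized vector has speed at most $4\|\dot z\|$. The angle changes at rate at most $2\pi\|\dot z\|$, and only while $\|\Psi\|=1$. Finally, $4+2\pi<11$. ∎

We now define a planned path $y_i$ and the input that follows it.

**Start-up.** On $[0,1]$, let $y_i(t)=(1+4\sqrt nPt)\,x_i(0)$. On $[1,2]$, move $y_i$ at constant velocity to a nearest lift of its bay, with ties broken by a fixed rule. This point is $\hat y_i(2)$.

**Clocks.** From $t=2$ on, the convoys of $\mathcal C_l$ run cycles on the clock

$$\dot\tau_l=24n\Big(1+\max_{j\in\mathcal C_l}\|\dot\zeta_j\|\Big),\qquad\tau_l(2)=0. \tag{4}$$

At the start of each cycle, follower $i$ computes $w=\zeta_i-\hat y_i$. It selects $\sigma_a=\operatorname{sgn}w_a$ if $|w_a|>P/2$, and $\sigma_a=0$ otherwise.

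**Planned path.** For $n\ge3$ and $t\ge2$, let $y_i=\hat y_i$. For $n=2$, order the followers by component, and arbitrarily within each component. Since $\mathscr H$ is unilateral, $j\prec i$ implies $j\in\mathcal U_i$. For $t\ge2$, let

$$y_i=\hat y_i+\sum_{j\prec i}\big(\Psi[z_{ij}]-z_{ij}\big),\qquad z_{ij}=\hat y_i-\hat y_j. \tag{5}$$

**Input.** With $\tilde x_i=x_i-y_i$ and a right inverse $B_i^\dagger$ of $B_i$, apply

$$u_i=B_i^\dagger\Big(\dot y_i-A_ix_i-\frac{\tilde x_i}{\eta^2-\|\tilde x_i\|^2}\Big). \tag{6}$$

Derivatives in (4) and (6) are left derivatives, taken as zero on the null set where they do not exist. Follower $i$ can thus compute every quantity from the histories allowed by Definition 2.

**Lemma 4.** Under Assumptions 1–3 and the conditions of this subsection, the controller certifies $2000\,n^3d_s(N^{1/n}+L^{1/(n-1)})$. Moreover, for a.e. $t\ge2$,

$$\|\dot x_i(t)\|\le600n\Big(2d_s+\max_{j\in\mathcal U_i}\|\dot\zeta_j(t)\|\Big)+2\sup_{[0,t]}\|B_i\gamma_i^a\|. \tag{7}$$

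***Proof:*** By Lemma 1(a), the clocks are locally Lipschitz. So cycles do not accumulate, and each $y_i$ is locally Lipschitz.

*Separation of the planned paths.* On $[0,1]$, all distances increase, and at $t=1$ they exceed $2\sqrt nP$. On $[1,2]$, each path moves at most $\sqrt nP/2$, so distances stay above $1$. For $t\ge2$ and $n\ge3$, Lemma 2 applies directly.

For $t\ge2$ and $n=2$, say that $i$ and $j$ *conflict* if $\|z_{ij}\|<1$. By Lemma 2, each follower has at most one conflict, so $\|y_i-\hat y_i\|\le2$. A pair $j\prec i$ falls into one of three cases.

- If they conflict, then $y_j=\hat y_j$ and $y_i-y_j=\Psi[z_{ij}]$, which has norm $1$.
- If one conflicts with a third follower, their planned distance is at least $8-4$.
- Otherwise, neither is displaced and their distance is at least $1$.

Since $d_s+2\eta\le1$, we obtain $\|y_i-y_j\|\ge d_s+2\eta$ at all times.

*Inner loop.* By (2) and (6),

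$$\dot{\tilde x}_i=-\frac{\tilde x_i}{\eta^2-\|\tilde x_i\|^2}+B_i\gamma_i^a,\qquad\tilde x_i(0)=0.$$

The function $g(\varrho)=\varrho/(\eta^2-\varrho^2)$ increases from $0$ to $\infty$ on $[0,\eta)$, and $\frac d{dt}\|\tilde x_i\|\le-g(\|\tilde x_i\|)+\|B_i\gamma_i^a\|$ a.e. Hence

$$g(\|\tilde x_i(t)\|)\le\sup_{[0,t]}\|B_i\gamma_i^a\|. \tag{8}$$

The solution is therefore unique and global, with $\|\tilde x_i\|<\eta$. Condition 1 of Definition 3 follows.

*Speed.* For $i\in\mathcal C_l$, we have $\|\dot{\hat y}_i\|\le\dot\tau_l$. A summand in (5) vanishes where $\|z_{ij}\|\ge1$, so its derivative vanishes a.e. there. The at most one remaining summand has speed at most $12\|\dot z_{ij}\|$. Thus $\|\dot y_i\|\le25\max_{j\in\mathcal U_i}\|\dot{\hat y}_j\|$ a.e. Together with (4) and (8), this gives (7). By Lemma 1(a), every term of (6) is then exponentially bounded, which is condition 2.

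*Tracking.* By (4), a cycle lasts at most $P/2$ units of time, and each reference in the component moves at most $P/2$ during it. The choice of $\sigma$ gives $|w_a-P\sigma_a|\le\max\{|w_a|-P,P/2\}$. At the start of the next cycle, therefore,

$$|w_a^+|\le\max\{|w_a|-P/2,\;P\}.$$

After finitely many cycles, $|w_a|\le P$ for all $a$ at every cycle start. From then on,

$$\|x_i-\zeta_i\|\le\sqrt nP+P/2+12nP+2+\eta\le14nP.$$

In the original units, this is $840n^2(n+1)(\nu+1)d_s$. The claim follows from $n+1\le\frac32n$ and $\nu+1\le\frac32(N^{1/n}+L^{1/(n-1)})$. ∎

### B. Limits of all controllers

Now let $\mathscr H$ and the $B_i$ be arbitrary, and suppose that some $\mathscr H$-controller certifies $E$. Fix admissible initial states, set $\gamma^a=0$, and fix $E'>E$. We use two facts.

**(F1)** The trajectory $x_i$ is determined by the references $\zeta_j$, $j\in\mathcal U_i$. This follows from Definition 2.

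**(F2)** Each $\dot x_i$ is exponentially bounded. This follows from (2) and condition 2.

A *probe* with unit direction $v$ and exponent $\omega\ge1$ is the reference

$$z(t)=(2E'+1)\cos(e^{\omega t})\,v,\qquad t\ge2.$$

The *rest reference* equals $0$ for $t\ge2$. Both agree with the follower's attack-free reference on $[0,1]$ and are interpolated linearly on $[1,2]$. By Lemma 1(b), every assignment of probes and rest references is produced by an admissible attack.

Let $t\ge2$. On any interval in $[t,\infty)$ of length $10e^{-\omega t}$, the phase of the probe advances by at least $10>3\pi$. So the cosine runs from $-1$ to $1$ on a subinterval. Condition 3 now gives a third fact.

**(F3)** Suppose follower $i$ receives this probe and $t$ is large. In every interval in $[t,\infty)$ of length $10e^{-\omega t}$, the coordinate $v^\top x_i$ passes from below $-E'$ to above $E'$. The component of $x_i$ orthogonal to $v$ has norm at most $E'$ throughout.

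**Lemma 5.** Every $B_i$ has rank $n$, and

$$E\ge d_s\max\{\rho_n(N),\rho_{n-1}(L)\}. \tag{9}$$

***Proof:*** Suppose $v^\top B_i=0$ for a unit vector $v$, and give every follower a probe in direction $v$. Then $x_i$ is bounded, so $v^\top\dot x_i=v^\top A_ix_i$ is bounded. This contradicts (F3).

With rest references for all, the $N$ followers eventually lie in a ball of radius $E'$. Hence $E'\ge d_s\rho_n(N)$.

For the last bound, pick $i_l\in\mathcal C_l$ for each $l$. Give all members of $\mathcal C_l$ the probe with direction $e_1$ and exponent $\omega_l$, chosen recursively from $\omega_1=1$. Once $\omega_1,\dots,\omega_l$ are fixed, (F1) shows that $x_{i_l}$ does not depend on the later exponents. Applying (F2) with any choice of them gives

$$\|\dot x_{i_l}(t)\|\le C_le^{\mu_lt}\quad\text{a.e.},$$

where we may take $\mu_l\ge\omega_l$. Set $\omega_{l+1}=\mu_l+1$.

Consider the resulting attack. Take $t$ large and put $t_0=t$. By (F3), we can successively choose times

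$$t_l\in[t_{l-1},\,t_{l-1}+10e^{-\omega_lt}],\qquad l=1,\dots,L,$$

at which $p_l=x_{i_l}(t_l)$ has first coordinate zero. All the $p_l$ lie in the ball of radius $E'$ about the origin in the hyperplane $e_1^\perp$.

For large $t$, we have $t_L\le t+1$. For $l<L$, we also have $t_L-t_l\le10Le^{-\omega_{l+1}t}$. Therefore

$$\|x_{i_l}(t_L)-p_l\|\le10LC_le^{\mu_l(t+1)}e^{-(\mu_l+1)t}=O(e^{-t}).$$

Safety at the single instant $t_L$ shows that the $L$ points $p_l$ are at least $d_s-O(e^{-t})$ apart. Thus $E'\ge(d_s-O(e^{-t}))\rho_{n-1}(L)$. Let $t\to\infty$, and then $E'\downarrow E$. ∎

In the plane, a horizontal path and a vertical path must meet. This alone does not force a collision, since two followers might use the meeting point at different times. The next proof excludes every such schedule.

**Lemma 6.** If $n=2$, then $\mathscr H$ is unilateral.

***Proof:*** Suppose $i\notin\mathcal U_j$ and $j\notin\mathcal U_i$. Give all other followers rest references. Let $X_\omega$ be the trajectory of $i$ under the probe $(e_1,\omega)$, and let $Y_\omega$ be the trajectory of $j$ under the probe $(e_2,\omega)$. By (F1), neither depends on the other's probe. Any two of these probes can be applied together, so

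$$\|X_\omega(t)-Y_{\omega'}(t)\|\ge d_s\qquad\text{for all }\omega,\omega'\ge1,\ t\ge0. \tag{10}$$

Partition the square $[-E',E']^2$ into $K$ cells of diameter at most $d_s/2$. Put $\omega_0=1$. For $k=0,\dots,K$, use (F2) to choose $\mu_k\ge\omega_k$ and $C_k$ with $\|\dot X_{\omega_k}(t)\|\le C_ke^{\mu_kt}$ a.e., and put $\omega_{k+1}=\mu_k+1$. Let $Y=Y_{\omega_{K+1}}$.

Write $\ell_k=10e^{-\omega_kt}$. Fix $t$ so large that (F3) holds for these finitely many trajectories, that $\ell_0\le1$, and that

$$C_ke^{\mu_k(t+1)}\ell_{k+1}<d_s/2,\qquad k=0,\dots,K. \tag{11}$$

For a closed interval $I$, let $\mathcal V(I)$ be the set of cells that $Y$ visits during $I$.

*Claim.* For $k\le K$, every closed interval $I\subseteq[t,t+1]$ of length $\ell_k$ contains a closed interval $J$ of length $\ell_{k+1}$ with $\mathcal V(J)\subsetneq\mathcal V(I)$.

By (F3), during $I$ the path $X_{\omega_k}$ crosses the square from left to right, and $Y$ crosses it from bottom to top. Two continuous paths in a rectangle that join the two different pairs of opposite sides must intersect [14]. So for some $t'\in I$, the point $X_{\omega_k}(t')$ lies in a cell $Q\in\mathcal V(I)$.

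Choose $J\subseteq I$ of length $\ell_{k+1}$ containing $t'$. By (11), throughout $J$ the point $X_{\omega_k}$ is at distance less than $d_s$ from every point of $Q$. By (10), $Q\notin\mathcal V(J)$. This proves the claim.

Apply the claim for $k=0,\dots,K$, starting from $[t,t+\ell_0]$. A set of at most $K$ cells then shrinks strictly $K+1$ times, which is impossible. ∎

### C. The optimal bound

**Theorem 1.** Consider (2)–(3) with $N,n\ge2$ under Assumptions 1–3, and let $E^*$ be as in Definition 3. Then $E^*<\infty$ if and only if every $B_i$ has rank $n$ and either $n\ge3$ or $\mathscr H$ is unilateral. In that case,

$$\frac18\le\frac{E^*}{d_s\big(N^{1/n}+L^{1/(n-1)}\big)}\le2000\,n^3,$$

and the upper bound is certified by a controller satisfying (7).

***Proof:*** Lemmas 5 and 6 give necessity. Lemma 4 gives sufficiency and the upper bound.

Let $R=\max\{N^{1/n},L^{1/(n-1)}\}$. Since $N\ge2$, we have $\rho_n(N)\ge1/2$. By (1) and (9),

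$$E^*/d_s\ge\max\{1/2,(R-1)/2\}\ge R/4\ge\big(N^{1/n}+L^{1/(n-1)}\big)/8.\qquad∎$$

**Remark 1 (The backward scheme).** Fix $n$ and let the followers be fully actuated. For the pattern of [1], Theorem 1 gives $E^*=\Theta(d_sN^{1/(n-1)})$. For $n\ge3$, the digraph with no edges gives the same order. Adding the single edge $1\to N$ to the backward pattern makes it strongly connected and lowers the order to $d_sN^{1/n}$. In general, a digraph with $E^*<\infty$ attains this packing order exactly when $L=O(N^{1-1/n})$.

**Remark 2 (The unknown rate is essential).** Let $n\ge3$ and let the followers be fully actuated. Suppose a known continuous function $b(t)\ge0$ eventually dominates all reference speeds. Run the design as if $L=1$, with the clock $\dot\tau=24n(1+b(t))$. This requires no links. The safety proof is unchanged, and the tracking proof applies once $b$ dominates, giving an error of order $d_sN^{1/n}$.

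By Lemma 1(a), one can take $b=e^{4\lambda t}$ if a bound on $\kappa$ is known. One can take $b=e^{t^2}$ if condition 2 is dropped. So for $n\ge3$, the term $L^{1/(n-1)}$ is the price of meeting an unknown exponential rate with exponentially bounded inputs.

**Remark 3 (Scope).** Theorem 1 concerns the tracking error. The containment error of a follower is at most its tracking error plus its observer error. The attacks of Section III-B keep all observer errors bounded, so boundedness of the OL does not exclude them. However, they give no lower bound on the containment error of a controller that deliberately disregards its references. The controller of Section III-A needs a common coordinate frame and tracks assigned in advance.

## IV. Numerical Examples

The values below are computed from (1) and (9), not from simulations. We take $d_s=0.3$, as in [1]. The third column is a lower bound for every controller of Definitions 2 and 3 with the backward pattern. The last column is a radius that suffices to hold the same team at rest, using a regular tetrahedron in the first row and a cubic or square grid in the others.

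| $n$ | $N$ | $E^*$ is at least | Sufficient radius at rest |
|---|---|---|---|
| 3 | 4 | 0.212 | 0.184 |
| 3 | $10^3$ | 4.59 | 2.34 |
| 3 | $10^6$ | 149.8 | 25.8 |
| 2 | 100 | 14.85 | 1.91 |

The first row is the team simulated in [1] and uses $\rho_2(4)=1/\sqrt2$. Even with four followers, the backward pattern requires more room than static packing.

## V. Conclusion

This letter has determined, up to factors depending only on the dimension, the best attack-independent tracking bound for collision-free followers under EU-FDI attacks. The result covers deterministic controllers that read only the observer's references and use exponentially bounded inputs. When the bound is finite, its order depends on the safety digraph only through the number of strongly connected components. Followers that can share a clock can share a lane, whereas different components can be forced onto one cross-section together. The constants in the construction are large and have not been optimized, and the sharp constant remains open.
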